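# The Minimum Number of Echo Chambers under the FJ Model: Sharp Bounds from Polytopes and a Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinate, Tripathy and Behera characterised the digraphs on which the Friedkin–Johnsen (FJ) model with $m$ stubborn agents splits into exactly $m$ opinion clusters, or echo chambers. We ask how few clusters other digraphs can have when their positive edge weights are chosen freely, assuming that every agent is reachable from a stubborn one. Call an agent free if no stubborn agent's group contains it, and call the set of these groups that it hears its diet. The number of clusters is at least $m$ plus the least rank of a nonnegative matrix whose row supports are the diets. This bound is attained whenever the free agents all hear one another and have nonempty diets. For $2\le k\le m$, we determine exactly how many distinct nonempty diets are compatible with $m+k$ clusters. The answer is a face count of a cyclic polytope, of order $m^{\lfloor (k-1)/2\rfloor}$ for fixed $k$. If each free agent weights the groups in its diet within a factor $R$, the sharp order for fixed $k\ge3$ and unrestricted $m$ is $R^{(k-2)/2}$. Finally, whether some weights give at most $m+1$ clusters can be decided in linear time, while the same question for $m+2$ clusters is NP-hard.

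## I. INTRODUCTION

In the FJ model [1], agents repeatedly average the opinions of their neighbours, and some stubborn agents also keep returning to their initial views. The population settles into clusters of agents with equal final opinions. These clusters serve as a model of echo chambers. Since edge weights are hard to measure, one would like to know what the graph alone says about them.

Shrinate, Tripathy and Behera [2] answer this question when the number of clusters is as small as possible. No two stubborn agents share a cluster, so a network with $m$ of them has at least $m$ clusters. It has exactly $m$ if and only if it splits into groups, each consisting of a stubborn agent and the agents that it topologically persuades. We call these groups *camps*.

The condition is restrictive: it fails as soon as one non-stubborn agent hears two stubborn ones. Agents outside the camps, which we call *free*, must form further clusters. This paper asks how many further clusters the graph forces, and how far the characterisation in [2] can be extended.

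*Related Literature:* Convergence of the FJ model is studied in [3], and its random walk interpretation appears in [4], [5]. Topological conditions for cluster consensus are given in [6] for digraphs with at most one stubborn agent on each cycle. Locally Topologically Persuasive (LTP) agents, which are closely related to dominators in flow graphs [7], were introduced in [8]. Besides the result above, [2] gives a rank-one test for a given set of non-stubborn agents to form a cluster under given weights. For other consensus dynamics, [9], [10] produce clusters by designing the links. These works do not determine the least number of clusters that a given FJ network admits.

We use several tools from convexity. The correspondence between polytopes and the minimum rank of nonnegative sign patterns is developed in [11]. Face numbers are bounded by McMullen's Upper Bound Theorem [12], [13]. Our packing argument adapts the device of Dudley [14] and Bronshteyn and Ivanov [15], in which a boundary point is displaced along its normal. The resulting exponent also occurs in [16], where approximating polytopes with few faces are constructed.

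*Contributions:* Throughout, every agent is reachable from a stubborn agent. The *diet* of a free agent is the set of camps that it hears directly.

- *A lower bound valid for all weights:* There are at least $m+r$ clusters, where $r$ is the least rank of a nonnegative matrix whose row supports are the diets. If the free agents all hear one another and have nonempty diets, we construct weights that give exactly $m+r$ clusters (Theorem 1).
- *The exact capacity of $k$ further clusters:* For $2\le k\le m$, we find the largest number of distinct nonempty diets compatible with $m+k$ clusters. For $k=2,3,4,5$ it is $3$, $2m+1$, $6m-9$ and $2m^2-4m+1$ (Theorem 2).
- *The cost in weights:* If each free agent weights the camps that it hears within a factor $R$, the capacity for fixed $k\ge3$ and unrestricted $m$ is $\Theta(R^{(k-2)/2})$. The upper bound also holds for sufficiently tight approximate clusters (Theorem 3).
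- *The limit of efficient criteria:* A linear-time graph condition decides whether some weights give at most $m+1$ clusters. For every fixed $m\ge2$, the question for $m+2$ clusters is NP-hard. On $n$ agents, it is also NP-hard to distinguish a minimum of at most $m+3$ from one of at least $m+n^{1-\varepsilon}$ (Theorem 4).

**Organisation of the Paper:** Sec. II fixes notation and states the results that we quote. Sec. III formulates the problem, Sec. IV contains the main results, and Sec. V concludes. Proofs are collected in the Appendix.

## II. Notations and Preliminaries

**Notations:** We write $[m]=\{1,\dots,m\}$, and $\mathbf e_1,\dots,\mathbf e_m$ for the unit vectors of $\mathbb R^m$. The support of a vector is the set of its nonzero coordinates. For a nonnegative vector $\mathbf a$, the sum of its entries is $|\mathbf a|$. The norm $\|\cdot\|$ is Euclidean. A convex combination is *strict* if all its coefficients are positive.

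**Graph Preliminaries:** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n$ agents. Agent $i$ *hears* $j$ if $(j,i)\in\mathcal E$. Self-loops are allowed, and every agent hears someone. A *weighting* is a row-stochastic matrix $W=[w_{ij}]$ with $w_{ij}>0$ exactly when $i$ hears $j$. The network is *undirected* if hearing is mutual. A weighting is *reciprocal* if it is obtained by normalising the rows of a symmetric matrix.

**Polytopes:** The *proper faces* of a polytope are all its faces other than itself, including the empty face. For $2\le k\le m$, put

$$\Phi(m,k)=\sum_{j=0}^{k-1}2^j\binom{m-k+\mu_j}{\mu_j},\qquad \mu_j=\min\{j,\,k-1-j\}. \tag{1}$$

**Lemma 1** ([12], [13, Ch. 8]). *The cyclic polytope $\operatorname{conv}\{(s,s^2,\dots,s^{k-1}):s\in[m]\}$ has $\Phi(m,k)$ proper faces. No $(k-1)$-dimensional polytope with at most $m$ vertices has more.*

The *minimum rank* of a $\{0,+\}$-pattern is the least rank of a nonnegative real matrix whose positive entries occupy exactly the positions marked $+$.

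**Lemma 2** ([11]). *If the minimum rank of a $\{0,+\}$-pattern is at most $4$, a rational matrix attains it. Some pattern has minimum rank $5$ that no rational matrix attains.*

## III. Cluster Consensus in the FJ model

### A. FJ model

The opinions evolve as

$$\mathbf x(t+1)=(I-\beta)W\mathbf x(t)+\beta\,\mathbf x(0),\qquad \beta=\operatorname{diag}(\beta_1,\dots,\beta_n). \tag{2}$$

Agents $1,\dots,m$ are stubborn, with $\beta_s\in(0,1]$. All other agents have $\beta_i=0$. A *network* is a digraph together with its set of stubborn agents.

**Assumption 1.** Every agent is reachable from a stubborn agent.

This assumption is in force throughout. It ensures that (2) converges to a limit $\mathbf x^*$ [3].

### B. Cluster Consensus

An *opinion cluster* is a maximal set of agents whose final opinions coincide for every $\mathbf x(0)$.

**Definition 1.** The *camp* $\mathcal V_s$ of a stubborn agent $s$ consists of $s$ and each non-stubborn agent $i$ such that all paths from stubborn agents to $i$ contain $s$. The agents in no camp are *free*, and they form the set $\mathcal U$.

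In the language of [2], a camp is a stubborn LTP agent with its persuaded set, except that we allow this set to be empty.

Start a random walk with transition matrix $W$ at agent $i$. The *profile* $\mathbf h_i\in\mathbb R^m$ is the distribution of the first stubborn agent visited. The next lemma restates the random walk interpretation [4], [5] in the form that we need.

**Lemma 3.** *Fix a weighting. Agents with equal profiles have equal final opinions for every $\mathbf x(0)$. Agents with different profiles have different final opinions for almost every $\mathbf x(0)$. Moreover, $\mathbf h_i=\mathbf e_s$ if and only if $i\in\mathcal V_s$.*

Let $\kappa(W)$ be the number of distinct profiles among the free agents. For almost all initial opinions, the network reaches cluster consensus with $m+\kappa(W)$ clusters, whatever the positive stubbornness values are. We study

$$\kappa(\mathcal G)=\min_W\kappa(W).$$

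Theorem 2 of [2] describes the case $\kappa(\mathcal G)=0$, which occurs exactly when $\mathcal U=\emptyset$.

## IV. Bounds on the Number of Opinion Clusters

### A. Diets

**Definition 2.** The *diet* of $i\in\mathcal U$ is $D_i=\{s\in[m]: i\text{ hears a member of }\mathcal V_s\}$. A *diet matrix* is a nonnegative matrix in $\mathbb R^{\mathcal U\times[m]}$ whose $i$th row has support $D_i$. The least rank of a diet matrix is $r(\mathcal G)$.

These notions depend only on the network. Each weighting supplies one diet matrix, namely the *exposure matrix* $A$ with entries $a_{is}=\sum_{j\in\mathcal V_s}w_{ij}$. Let $H_{\mathcal U}$ have the free profiles as its rows, and let $W[\mathcal U]$ be the principal submatrix of $W$ on $\mathcal U$. Conditioning on the first step of the walk gives

$$(I-W[\mathcal U])\,H_{\mathcal U}=A. \tag{3}$$

The walk leaves $\mathcal U$ almost surely, so $I-W[\mathcal U]$ is invertible. Hence (3) determines the free profiles, and reading it row by row gives the following.

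**Lemma 4.** *Vectors $(\mathbf h_i)_{i\in\mathcal U}$ are the free profiles of some weighting if and only if each $\mathbf h_i$ is a strict convex combination of the $\mathbf e_s$ with $s\in D_i$ and the vectors $\mathbf h_j$ of the free agents that $i$ hears.*

### B. The least number of clusters

Call a network a *forum* if every free agent hears every other free agent and has a nonempty diet.

**Theorem 1.**

1. *Every weighting of every network satisfies $\kappa(W)\ge\operatorname{rank}A\ge r(\mathcal G)$.*
2. *Let $\mathcal G$ be a forum and let $M$ be any diet matrix. There is a weighting with $\kappa(W)=\operatorname{rank}M$ whose exposure matrix is obtained from $M$ by positive row scalings. It can be chosen reciprocal if $\mathcal G$ is undirected, and rational if $M$ is rational.*

*In particular, the least number of opinion clusters of a forum is exactly $m+r(\mathcal G)$.*

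**Remark 1.** The lower bound is immediate from (3). The difficulty in part 2 is that an arbitrary low-rank factorisation of $M$ would require negative weights. The proof obtains the correct signs by grouping the agents along a chain of faces of the cone generated by the rows of $M$.

Forums realise arbitrary patterns of diets. Let $M$ be a nonnegative matrix with no zero row and at least two nonzero columns. Define an undirected network $\mathcal G_M$ with a clique of stubborn agents, one for each column, and a clique of non-stubborn agents, one for each row. Join row $i$ to column $s$ when $M_{is}>0$. Every row agent is reached from two different stubborn agents through row agents alone, so it is free. Thus $\mathcal G_M$ is a forum with diet matrix $M$.

**Example 1.** Let $d\ge1$ and $m\ge2d+1$. For each $d$-subset $Z\subset[m]$, take one agent who ignores exactly the stubborn agents in $Z$. This is the network $\mathcal G_M$ with

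$$M_{Zs}=\prod_{z\in Z}(s-z)^2.$$

It has no LTP agent, since every non-stubborn agent hears at least two stubborn ones. Nevertheless, $\kappa(\mathcal G_M)=2d+1$, however large $m$ is.

Indeed, the rows are polynomials of degree $2d$ in $s$, so $\operatorname{rank}M\le2d+1$. For the converse we use Radon's argument. In a diet matrix of smaller rank, some $2d+1$ columns would satisfy a nontrivial linear relation. Both signs occur in it, and one sign occurs at most $d$ times. Some row vanishes on all columns of that sign and is positive on a column of the other sign, which contradicts the relation.

For $d=2$, the $\binom m2$ agents have pairwise different diets and fit into five echo chambers, but not into four.

A rational weighting has a rational exposure matrix. Theorem 1 and Lemma 2, with zero rows of the pattern deleted, therefore give the following.

**Corollary 1.** *In a forum with $\kappa(\mathcal G)\le4$, rational weights attain the least number of clusters. There is an undirected forum that admits $m+5$ clusters but has at least $m+6$ under every rational weighting.*

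### C. How many diets fit into $k$ clusters

**Theorem 2.** *Let $2\le k\le m$. A network with $m$ stubborn agents and $\kappa(\mathcal G)\le k$ has at most $\Phi(m,k)$ distinct nonempty diets. For every such $m$ and $k$, some undirected network with exactly $\Phi(m,k)$ distinct nonempty diets has a reciprocal weighting with $\kappa(W)\le k$.*

The values of (1) begin as follows.

| Number of clusters | $m+2$ | $m+3$ | $m+4$ | $m+5$ | $m+k$, $k$ fixed |
|---|---|---|---|---|---|
| Most nonempty diets | $3$ | $2m+1$ | $6m-9$ | $2m^2-4m+1$ | $\Theta(m^{\lfloor(k-1)/2\rfloor})$ |

The next result shows that large capacities require unequal weights. Say that a weighting has *ratio at most $R$* if $a_{is}\le R\,a_{is'}$ for all $i\in\mathcal U$ and $s,s'\in D_i$. This places no restriction on the weights between free agents.

**Theorem 3.** *For each $k\ge3$ there are constants $c_k,C_k>0$ such that the following hold for all $R\ge1$.*

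1. *Let a weighting have ratio at most $R$, and let $\delta$ be its smallest positive exposure. Suppose that there are $k$ vectors such that every free profile is within $\delta/(40k)$ of one of them in the maximum norm. (This holds if $\kappa(W)\le k$.) Then there are at most $C_kR^{(k-2)/2}$ distinct nonempty diets.*
2. *Some undirected network with at least $c_kR^{(k-2)/2}$ distinct nonempty diets has a reciprocal weighting with ratio at most $R$ and $\kappa(W)\le k$.*

**Remark 2.** The upper bound depends on neither $m$ nor $n$. The construction in part 2 uses the network of Example 1 with $d=1$. For that network and fixed $k\ge3$, the least ratio that permits at most $m+k$ clusters is therefore $\Theta(m^{2/(k-2)})$.

### D. Time complexity of minimising the number of clusters

For fixed integers $0\le k\le\ell$, let $\mathrm{Gap}(k,\ell)$ be the problem of distinguishing networks with $\kappa(\mathcal G)\le k$ from networks with $\kappa(\mathcal G)>\ell$. Thus $\mathrm{Gap}(k,k)$ asks whether some weighting gives at most $m+k$ clusters, and the verification procedure in [2] addresses $\mathrm{Gap}(0,0)$. We classify all these problems.

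**Theorem 4.**

1. *A network has $\kappa(\mathcal G)\le1$ if and only if all its nonempty diets are equal. This condition, and the condition $\kappa(\mathcal G)=0$, can be tested in time $O(n+|\mathcal E|)$.*
2. *$\mathrm{Gap}(k,\ell)$ is solvable in polynomial time if $k\le1$, or if $k=2$ and $\ell\ge3$.*
3. *In every other case, $\mathrm{Gap}(k,\ell)$ is NP-hard. For each fixed $\varepsilon\in(0,1)$, it is also NP-hard to distinguish $\kappa(\mathcal G)\le3$ from $\kappa(\mathcal G)\ge n^{1-\varepsilon}$. Both statements hold for every fixed $m\ge2$, on connected undirected networks.*

**Remark 3.** For $m$ clusters, it makes no difference whether one asks about some weighting or all weightings. Theorem 4 concerns the existence of a weighting. In that sense, the efficiently checkable criterion of [2] extends by exactly one cluster, unless P = NP.

### E. Discussion

Echo chambers are often pictured as groups with a common source, as in the bow-tie structures discussed in [2]. Our results show how much of this picture the FJ model forces. One further cluster allows only one nonempty diet, and two allow at most three. From three further clusters onwards, a single echo chamber can contain arbitrarily many different diets as $m$ grows. By Theorem 3, some free agent must then weight its sources very unequally.

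The rank bound need not be tight outside forums. An undirected path on $n\ge4$ agents with stubborn endpoints has $r(\mathcal G)=2$ and $\kappa(\mathcal G)=n-2$. Such paths are what amplify the gap in Theorem 4.

## V. Conclusions

The diets of the free agents give a lower bound on the number of echo chambers that holds for all weights and stubbornness values, and is attained on every forum. This yields the exact capacity of $k$ further clusters and, for fixed $k\ge3$, its sharp order under a bound on the weight ratio. On general networks, deciding whether few clusters are attainable becomes NP-hard at $m+2$ clusters. Theorems 2 and 3 are each sharp in their own parameter. We leave open the capacity when $m$ and $R$ are bounded simultaneously.

## Appendix

### Proof of Lemma 3

Let $H$ have all the profiles as its rows, and let $\mathbf y\in\mathbb R^m$ list the final opinions of the stubborn agents. Every non-stubborn agent satisfies $x_i^*=\sum_jw_{ij}x_j^*$. By Assumption 1, this gives $\mathbf x^*=H\mathbf y$.

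Let $W_S$ consist of the stubborn rows of $W$, let $\beta_S=\operatorname{diag}(\beta_1,\dots,\beta_m)$, and let $\mathbf x_S(0)$ list the stubborn agents' initial opinions. The remaining steady-state equations are

$$\big(I-(I-\beta_S)W_SH\big)\mathbf y=\beta_S\,\mathbf x_S(0).$$

The nonnegative matrix $(I-\beta_S)W_SH$ has row sums below one. Hence $\mathbf x_S(0)\mapsto\mathbf y$ is an invertible linear map. The difference $x_i^*-x_j^*=\langle\mathbf h_i-\mathbf h_j,\mathbf y\rangle$ therefore vanishes identically if $\mathbf h_i=\mathbf h_j$, and only on a hyperplane otherwise.

Coordinate $s$ of $\mathbf h_i$ is positive exactly when some path from $s$ to $i$ contains no other stubborn agent. So $i\in\mathcal V_s$ implies $\mathbf h_i=\mathbf e_s$. Conversely, if $\mathbf h_i=\mathbf e_s$, then $s$ is the last stubborn agent on every path from a stubborn agent to $i$. ∎

### Proof of Theorem 1

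**(Lower bound)** The matrix $H_{\mathcal U}$ has $\kappa(W)$ distinct rows. By (3), $\operatorname{rank}A\le\kappa(W)$, and $A$ is a diet matrix.

**(Construction)** We may assume that $\mathcal U\neq\emptyset$. Let $M$ have rows $M_i$ and rank $r$.

*Step 1: the clusters.* The rows generate a pointed polyhedral cone of dimension $r$. Choose a chain of its faces

$$\{0\}=F_0\subset F_1\subset\dots\subset F_r,\qquad \dim F_c=c.$$

Put $\mathcal B_c=\{i:M_i\in F_c\setminus F_{c-1}\}$. Each face is generated by the rows that it contains, and no row is zero. Hence $\mathcal B_1,\dots,\mathcal B_r$ partition $\mathcal U$ into nonempty sets.

Let $\mathbf b_c=\sum_{i\in\mathcal B_c}M_i$. Some linear functional vanishes on $F_{c-1}$ and is positive on $F_c\setminus F_{c-1}$. It follows by induction that $\mathbf b_1,\dots,\mathbf b_c$ is a basis of the span of $F_c$, and that

$$M_i=\sum_{l\le c}\gamma_{il}\mathbf b_l,\qquad \gamma_{ic}>0\qquad(i\in\mathcal B_c).$$

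Multiplying the rows of each $\mathcal B_c$ by $\theta^c$, with $\theta>0$, replaces $\gamma_{il}$ by $\theta^{c-l}\gamma_{il}$. Taking a small rational $\theta$, we may assume that

$$r\sum_{l<c}|\gamma_{il}|<\gamma_{ic}\qquad(i\in\mathcal B_c). \tag{4}$$

*Step 2: the profiles.* Define

$$\mathbf q_c=\frac{\mathbf b_c+\sum_{l=1}^r\mathbf b_l}{r+1},\qquad \sigma_c=|\mathbf q_c|,\qquad \mathbf p_c=\frac{\mathbf q_c}{\sigma_c}.$$

Then

$$\mathbf b_c=r\,\mathbf q_c-\sum_{d\ne c}\mathbf q_d. \tag{5}$$

So the $\mathbf q_c$ are a basis of the row space, and the $\mathbf p_c$ are $r$ distinct probability vectors.

Write $M_i=\sum_d\lambda_{id}\mathbf q_d$. For $i\in\mathcal B_c$ and $d\ne c$, equations (4) and (5) give

$$\lambda_{id}\le-\gamma_{ic}+r\sum_{l<c}|\gamma_{il}|<0,\qquad \sum_{j\in\mathcal B_c}\lambda_{jd}=-1. \tag{6}$$

Since $|M_i|=\sum_d\lambda_{id}\sigma_d$, we have $M_i-|M_i|\mathbf p_c=\sum_d\lambda_{id}\sigma_d(\mathbf p_d-\mathbf p_c)$. By the signs in (6), this says that

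$$\sum_sM_{is}(\mathbf e_s-\mathbf p_c)+\sum_{d\ne c}|\lambda_{id}|\,\sigma_d(\mathbf p_d-\mathbf p_c)=0\qquad(i\in\mathcal B_c). \tag{7}$$

*Step 3: the weights.* For $i\in\mathcal B_c$ and $j\in\mathcal B_d$ with $c\ne d$, define the unnormalised weight

$$g_{ij}=\sigma_c\sigma_d\lambda_{id}\lambda_{jc}.$$

This expression is symmetric in $i$ and $j$. By (6), it is positive and satisfies $\sum_{j\in\mathcal B_d}g_{ij}=\sigma_c\sigma_d|\lambda_{id}|$.

For $i\in\mathcal B_c$ and $s\in D_i$, divide the weight $\sigma_cM_{is}$ equally among the members of $\mathcal V_s$ that $i$ hears. If $\mathcal G$ is undirected, give the reverse edges the same weights. Give all remaining edges weight one, and normalise the rows to obtain $W$.

Edges inside a set $\mathcal B_c$ join agents with the same vector $\mathbf p_c$. Hence (7), multiplied by $\sigma_c$, shows that $\mathbf h_i=\mathbf p_c$ for $i\in\mathcal B_c$ solves (3). By uniqueness, $\kappa(W)=r$. Each row of the exposure matrix is a positive multiple of the corresponding row of $M$. The construction is symmetric when $\mathcal G$ is undirected and rational when $M$ is rational. ∎

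### Proof of Theorem 2

The proper faces of the cyclic polytope in Lemma 1 correspond bijectively to the zero sets in $[m]$ of the nonzero polynomials of degree less than $k$ that are nonnegative on $[m]$. In particular, $\Phi(m,k)$ is nondecreasing in $k$.

**(Upper bound)** Take a weighting with $\kappa(W)\le k$. Then $r=\operatorname{rank}A\le k$. If $r\le1$, there is at most one nonempty diet.

Otherwise, scale each nonzero column of $A$ to have sum one. The convex hull $Q$ of these columns has dimension $r-1$ and at most $m$ vertices. If $D_i\ne\emptyset$, the $i$th coordinate is nonnegative on $Q$ and not identically zero, so it vanishes exactly on a proper face. This face determines $D_i$, which indexes the nonzero columns outside it. By Lemma 1, there are at most $\Phi(m,r)\le\Phi(m,k)$ nonempty diets.

**(Attainment)** Choose one polynomial $f_i$ for each of the $\Phi(m,k)$ zero sets above, and put $M_{is}=f_i(s)$. This nonnegative matrix has rank at most $k$ and distinct nonempty row supports. The row for the empty face is positive, so no column is zero. Apply Theorem 1 to $\mathcal G_M$. ∎

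### Proof of Theorem 3

**(Upper bound)** We use a standard fact (see [17]). Any finite set of vectors spanning a space of dimension at most $k$ contains a *spanner*: at most $k$ members in terms of which every member is a linear combination with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume chosen from the set has this property.

*Step 1: a bounded factorisation.* Keep one row of $A$ for each nonempty diet, delete the zero columns, and divide each row by its smallest positive entry. The resulting matrix $M$ has entries in $\{0\}\cup[1,R]$.

Replace each profile in (3) by a nearest one of the $k$ given vectors. The product then has rank at most $k$. Each row of $I-W[\mathcal U]$ has absolute sum at most two, so each entry changes by at most $\delta/(20k)$. Hence some matrix $M'$ of rank at most $k$ is entrywise within $1/(20k)$ of $M$.

Expressing the columns of $M'$ in a spanner, and padding with zeros, gives vectors $\mathbf y_i,\mathbf u_s\in\mathbb R^k$ with

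$$|\langle\mathbf y_i,\mathbf u_s\rangle-M_{is}|\le\frac1{20k},\qquad \|\mathbf u_s\|\le\sqrt k,\qquad \|\mathbf y_i\|\le2\sqrt k\,R. \tag{8}$$

*Step 2: a vector for each zero set.* Let $Z_i=\{s:M_{is}=0\}$. These sets are distinct, so at most one is empty. It suffices to count the other rows. For each of them, let $\mathbf z_i$ be the sum of a spanner of $\{\mathbf u_s:s\in Z_i\}$. Then $\|\mathbf z_i\|\le k^{3/2}$, and for every row $j$,

$$|\langle\mathbf y_i,\mathbf z_i\rangle|\le\tfrac1{20},\qquad \langle\mathbf y_j,\mathbf z_i\rangle\ge-\tfrac1{20},\qquad \langle\mathbf y_j,\mathbf z_i\rangle\ge\tfrac{19}{20}\ \text{ if }Z_i\not\subseteq Z_j. \tag{9}$$

The first two inequalities follow directly from (8). For the third, suppose that all indices of the spanner lie in $Z_j$. Then $|\langle\mathbf y_j,\mathbf u_s\rangle|\le1/20$ for every $s\in Z_i$. This forces $M_{js}<1$, and so $Z_i\subseteq Z_j$. Thus, if $Z_i\not\subseteq Z_j$, some index $s$ of the spanner has $M_{js}\ge1$, and (8) gives the claim.

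Since $M$ has no zero row, (8) gives $\|\mathbf y_i\|\ge1/(2\sqrt k)$. Since it has no zero column, each nonempty $Z_i$ satisfies $Z_i\not\subseteq Z_j$ for some $j$. So (8) and (9) give $\|\mathbf z_i\|\ge1/(4\sqrt kR)$.

For integers $a,b\ge0$, let class $(a,b)$ consist of the rows with

$$\|\mathbf y_i\|\in(\rho_1/2,\rho_1],\qquad \|\mathbf z_i\|\in(\rho_2/2,\rho_2],\qquad \rho_1=2^{1-a}\sqrt kR,\quad \rho_2=2^{-b}k^{3/2}.$$

Only $O(\log^2(2R))$ classes are nonempty. Here and below, implied constants depend only on $k$.

*Step 3: packing.* Consider a class with at least two rows. Divide its vectors $\mathbf y_i$ by $\rho_1$ and its vectors $\mathbf z_i$ by $\rho_2$. All their norms now lie in $(1/2,1]$, and (9) holds with its bounds multiplied by $\eta=1/(\rho_1\rho_2)$. Of two distinct zero sets, one is not contained in the other. Hence $19\eta/20\le1$.

Associate with row $i$ the parallelogram

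$$P_i=\{\lambda\mathbf z_i-\mu\mathbf y_i:\lambda,\mu\in[1,2]\}.$$

Its squared area is

$$\|\mathbf y_i\|^2\|\mathbf z_i\|^2-\langle\mathbf y_i,\mathbf z_i\rangle^2\ge\tfrac1{16}-\tfrac1{361}>\tfrac1{25}.$$

For $i\ne j$, the difference between a point of $P_i$ and a point of $P_j$ is $\boldsymbol\xi-\boldsymbol\zeta$, where $\boldsymbol\xi=\lambda\mathbf z_i-\lambda'\mathbf z_j$ and $\boldsymbol\zeta=\mu\mathbf y_i-\mu'\mathbf y_j$, with all coefficients in $[1,2]$. We have

$$-\langle\boldsymbol\xi,\boldsymbol\zeta\rangle=\lambda\mu'\langle\mathbf z_i,\mathbf y_j\rangle+\lambda'\mu\langle\mathbf z_j,\mathbf y_i\rangle-\lambda\mu\langle\mathbf z_i,\mathbf y_i\rangle-\lambda'\mu'\langle\mathbf z_j,\mathbf y_j\rangle.$$

One of the first two terms is at least $19\eta/20$, and each of the other three terms is at least $-4\eta/20$. Therefore

$$\|\boldsymbol\xi-\boldsymbol\zeta\|^2\ge-4\langle\boldsymbol\xi,\boldsymbol\zeta\rangle\ge\tfrac75\eta>\eta.$$

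Thicken each $P_i$ by a ball of radius $\sqrt\eta/2$ in the $(k-2)$-dimensional orthogonal complement of its plane. The resulting sets are disjoint and lie in the ball of radius five about the origin. Each has volume $\Omega(\eta^{(k-2)/2})$. The class therefore contains

$$O\big(\eta^{-(k-2)/2}\big)=O\big((2^{-a-b}R)^{(k-2)/2}\big)$$

rows. As $k\ge3$, the sum over $a,b\ge0$ is $O(R^{(k-2)/2})$. The classes with a single row contribute $O(\log^2(2R))=O(\sqrt R)$, which is absorbed in this bound.

**(Construction)** Extend an antipodal pair to a maximal set $\mathbf v_1,\dots,\mathbf v_m$ of unit vectors in $\mathbb R^{k-1}$ with mutual distances at least $2/\sqrt R$. The balls of that radius around these vectors cover the sphere, so $m\ge c_kR^{(k-2)/2}$. Put

$$M_{is}=\|\mathbf v_i-\mathbf v_s\|^2=2-2\langle\mathbf v_i,\mathbf v_s\rangle.$$

This matrix has rank at most $k$, zero diagonal, and all other entries in $[4/R,4]$. Apply Theorem 1 to $\mathcal G_M$. Row scaling preserves the ratio, and the $m$ diets $[m]\setminus\{i\}$ are distinct. ∎

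### Proof of Theorem 4

**Proof of part 1.**

**(Necessity)** If $\kappa(W)\le1$, then $\operatorname{rank}A\le1$. All nonzero rows of $A$ therefore have the same support.

**(Sufficiency)** We may assume that $\mathcal U\ne\emptyset$. By Assumption 1, some diet $D$ is nonempty. If all nonempty diets equal $D$, assign the uniform distribution on $D$ to every free agent and apply Lemma 4.

To find the camps, propagate the labels $1,\dots,m$ from the stubborn agents along the edges entering non-stubborn agents. Each agent keeps and forwards only the first two distinct labels that it receives. Every agent receives a label, and members of $\mathcal V_s$ receive only $s$. Conversely, if a non-stubborn agent ends with the single label $s$, then so does everyone it hears. Following paths backwards shows that it belongs to $\mathcal V_s$. Each edge is used at most twice. The diets can then be compared in linear time using marking arrays.

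**Proof of part 2.** Part 1 settles $k\le1$. It remains to give a polynomial-time test that accepts whenever $\kappa(\mathcal G)\le2$, and accepts only if $\kappa(\mathcal G)\le3$.

Accept if $\kappa(\mathcal G)\le1$. Otherwise, let $D$ be the union of all diets, and call a diet *partial* if it is neither $\emptyset$ nor $D$. There is at least one partial diet. Reject if there are more than two distinct ones, and otherwise call them $E_1$ and, if present, $E_2$.

Link each free agent with an empty diet to everyone it hears. These links split $\mathcal U$ into connected *components*. By Assumption 1, each component contains an agent with a nonempty diet. Let $\mathcal X_c$ be the union of the components that contain an agent with the partial diet $E_c$. Accept if and only if both of the following hold.

- **T1.** If there are two partial diets, then $E_1\cup E_2=D$ and $\mathcal X_1\cap\mathcal X_2=\emptyset$.
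- **T2.** Each $\mathcal X_c$ is open or closed. It is *open* if every agent with diet $E_c$ hears someone in $\mathcal U\setminus\mathcal X_c$. It is *closed* if none of its members has diet $D$ or hears anyone in $\mathcal U\setminus\mathcal X_c$.

*Acceptance implies $\kappa(\mathcal G)\le3$.* If there is only one partial diet, set $E_2=D$ and $\mathcal X_2=\emptyset$. Let $\mathbf u_c$ be uniform on $E_c$, and let $\mathbf p_0=(\mathbf u_1+\mathbf u_2)/2$. Assign $\mathbf u_c$ to a closed $\mathcal X_c$, assign $(\mathbf u_c+\mathbf p_0)/2$ to an open $\mathcal X_c$, and assign $\mathbf p_0$ to all other free agents. We check the condition of Lemma 4.

- An agent with an empty diet has the same vector as everyone it hears.
- An agent with diet $D$ has a vector with support $D$. After it gives small weights to the free agents that it hears, the remainder is a positive combination of the $\mathbf e_s$ with $s\in D$.
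- An agent with partial diet $E_c$ in a closed $\mathcal X_c$ has vector $\mathbf u_c$, as do all the free agents that it hears.
- An agent with partial diet $E_c$ in an open $\mathcal X_c$ has a vector strictly between $\mathbf u_c$ and the vector of some free agent that it hears. All assigned vectors lie on the segment $[\mathbf u_1,\mathbf u_2]$, so a strict convex combination exists.

*If $\kappa(\mathcal G)=2$, the test accepts.* Take a weighting with two free profiles $\mathbf p_1\ne\mathbf p_2$, held by the sets $\mathcal B_1$ and $\mathcal B_2$. The line through them meets the probability simplex in a segment $[\mathbf v_1,\mathbf v_2]$, with $\mathbf v_c$ on the side of $\mathbf p_c$. By (3), $A$ and $H_{\mathcal U}$ have the same zero columns. Hence the interior points of the segment have support $D$. The endpoints have strictly smaller supports whose union is $D$, so these two supports are distinct.

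For $i\in\mathcal B_c$, let $\omega_i$ be its total weight on $\mathcal B_{3-c}$, and let $\mathbf a_i$ be its row of $A$. Equation (3) becomes

$$\mathbf a_i=|\mathbf a_i|\,\mathbf p_c+\omega_i(\mathbf p_c-\mathbf p_{3-c}). \tag{10}$$

If $D_i=\emptyset$, then $\omega_i=0$. Thus each component lies within $\mathcal B_1$ or within $\mathcal B_2$. If $D_i\ne\emptyset$, then $\mathbf a_i/|\mathbf a_i|$ lies in $[\mathbf v_c,\mathbf p_c]$, and it equals $\mathbf p_c$ exactly when $\omega_i=0$.

Every partial diet is therefore the support of an endpoint, so there are at most two. Index the endpoints so that a partial diet $E_c$ is the support of $\mathbf v_c$. An agent with this diet has $\mathbf a_i/|\mathbf a_i|=\mathbf v_c$ and belongs to $\mathcal B_c$. Hence $\mathcal X_c\subseteq\mathcal B_c$, and T1 holds.

If $\mathbf p_c\ne\mathbf v_c$, every agent with diet $E_c$ has $\omega_i>0$, so $\mathcal X_c$ is open. If $\mathbf p_c=\mathbf v_c$, every member of $\mathcal B_c$ has $\omega_i=0$ and diet $\emptyset$ or $E_c$. Since each component contains a nonempty diet, $\mathcal X_c=\mathcal B_c$, and this set is closed. So T2 holds.

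**Proof of part 3.** We reduce from monotone satisfiability, in which each clause contains only positive literals or only negative literals. This problem is NP-complete [18]. We may assume that there are at least two clauses and that none is empty.

Build an undirected network with one agent for each variable and one for each clause, in addition to the $m$ stubborn agents.

- Join each variable to the stubborn agents $1$ and $2$.
- Join each positive clause to its variables and to agent $1$.
- Join each negative clause to its variables and to agent $2$.
- Join the stubborn agents $3,\dots,m$ to agent $1$ only.

All variable and clause agents are free. Their profiles have the form $(1-\theta)\mathbf e_1+\theta\mathbf e_2$ with $0<\theta<1$, and we call $\theta$ the *level*. Agents $1$ and $2$ have levels $0$ and $1$. By Lemma 4, an assignment of levels is attainable exactly when each free agent either hears only its own level, or hears both a lower and a higher level. In particular, a positive clause must hear a higher level, and a negative clause must hear a lower level.

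*The case $k=\ell=2$.* Given a satisfying assignment, place the true variables and the negative clauses at level $2/3$. Place the false variables and the positive clauses at level $1/3$. These levels are attainable, so $\kappa(\mathcal G)\le2$.

Conversely, suppose that at most two free levels occur. Declare a variable true if it lies at the highest free level. Each positive clause contains a variable above it, which is true. Each negative clause contains a variable below it, which is false. So the formula is satisfied.

*The case $k\ge3$.* Order the clauses, and join each consecutive pair by a path with $T$ new interior agents. These agents are also free. Given a satisfying assignment, place the true variables at level $3/4$, the false variables at level $1/4$, and all clause and path agents at level $1/2$. These levels are attainable, so $\kappa(\mathcal G)\le3$.

Conversely, suppose that $\kappa(W)<T$. The level of each new agent is a strict convex combination of the levels of its two neighbours. So the levels along each path are constant or strictly monotone. The second possibility would give $T$ distinct levels, so all clause and path agents share one level $\theta$. Each positive clause then contains a variable above $\theta$, and each negative clause contains a variable below $\theta$. Declaring true exactly the variables above $\theta$ satisfies the formula.

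An unsatisfiable formula therefore gives $\kappa(\mathcal G)\ge T$. Taking $T=\ell+1$ proves that $\mathrm{Gap}(k,\ell)$ is NP-hard for $3\le k\le\ell$.

Finally, let $n_0$ be the number of agents before the paths are added, and take $T=(2n_0)^{\lceil1/\varepsilon\rceil}$. The reduction has polynomial size, and $n\le2n_0T\le T^{1+\varepsilon}$. Hence $T\ge n^{1-\varepsilon}$. ∎
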